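# A short consistency proof for the transform-based specification test of the normal/gamma stochastic frontier model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the test of Papadimitriou, Meintanis, Andrade and Tsionas for the normal/gamma stochastic frontier model is consistent. The existing argument rests on the convergence, under the alternative, of the empirical moment generating function of the residuals and of its derivative. We show that this step can be omitted. By convexity, a statistic of smaller order than the sample size forces the empirical law of the residuals towards the null law. The proof uses no moment condition on the errors, the regressors or the weight function, so it also covers alternatives without a moment generating function. The companion stable/gamma test is treated as well.

## 1 Introduction

A stochastic frontier model (SFM) relates the log-output $Y$ of a firm to a row vector $X$ of log-inputs through
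$$Y=X\beta+\varepsilon,\qquad \varepsilon=v-u. \tag{1}$$
Here $\beta$ is unknown, $v$ is statistical noise, and $u\ge0$, independent of $v$, measures inefficiency. Estimates of efficiency depend on the laws assumed for $v$ and $u$, so these laws need to be tested.

Tests for this purpose were developed by Wang et al. (2011), Chen and Wang (2012) and Meintanis and Papadimitriou (2022). Our subject is the test of Papadimitriou et al. (2022) for normal $v$ and gamma $u$. It is built on a differential equation for the moment generating function (MGF), as is the gamma test of Henze et al. (2012). Their main theoretical result is that the statistic diverges almost surely under alternatives. To obtain it they pass to the limit in the empirical MGF and its derivative, apply Fatou's lemma, and invoke uniqueness for the differential equation and for MGFs.

The work in that argument lies in its first step. For this they refer to Feuerverger (1989), but the result needed concerns residuals, where estimation errors enter an unbounded exponential. Henze and Visagie (2020) write out the corresponding step for a closely related normality test. They use a strong law in a Banach space, an almost sure bound on the sample maximum, and a rate of convergence for the estimators. Both papers assume that the alternative has a finite MGF. Papadimitriou et al. (2022) also point out that the uniqueness theorem they quote needs a neighbourhood of zero, whereas their statistic uses only positive arguments.

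Here we argue in the opposite direction and never consider the MGF of the alternative. No law of large numbers for transforms is then needed, nor Fatou's lemma, nor a limiting differential equation. The one special fact used is that the logarithmic derivative of an MGF is monotone. The general strategy of showing that a small discrepancy forces weak convergence is familiar from work on Stein discrepancies; see Gorham and Mackey (2015, 2017). We also use exponential tilting, due to Esscher (1932), and the textbook continuity theorem of Curtiss (1942). That the origin is inessential in the latter theorem was shown by Mukherjea et al. (2006).

Section 2 states the result and discusses the weight function. Section 3 deals with the stable/gamma test, and Section 4 concludes. The whole proof of the main result is in A.1. Two complements, on which it does not depend, are proved in A.2 and A.3.

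## 2 The test for the normal/gamma SFM

### 2.1 Test statistic and consistency

The null hypothesis $\mathcal H_0$ is that (1) holds with $v\sim\mathcal N(0,\sigma_v^2)$ and with $u$ gamma distributed with shape $p$ and scale $c$, for some $\sigma_v^2,p,c>0$. Put $\lambda=\sigma_v^2/c^2$. The null law $F_0$ of $\varepsilon/c$ has an MGF $M_0$ with
$$M_0(t)=\frac{e^{\lambda t^2/2}}{(1+t)^p},\qquad \frac{M_0'(t)}{M_0(t)}=\lambda t-\frac p{1+t},\qquad t>0. \tag{2}$$

Given data $(X_j,Y_j)$, $j=1,\dots,n$, and estimators $(\widehat\beta,\widehat\sigma_v^2,\widehat c,\widehat p)$, set $\widehat\lambda=\widehat\sigma_v^2/\widehat c^{\,2}$ and $r_j=(Y_j-X_j\widehat\beta)/\widehat c$. Let $F_n$ be the empirical law of $r_1,\dots,r_n$, and let $M_n(t)=n^{-1}\sum_j e^{tr_j}$ be its MGF. With
$$D_n(t)=(1+t)M_n'(t)+[\widehat p-\widehat\lambda t(1+t)]M_n(t), \tag{3}$$
and a measurable weight $w>0$, the test statistic is
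$$T_{n,w}=n\int_0^\infty D_n^2(t)\,w(t)\,\mathrm dt. \tag{4}$$

We work under two conditions.

**(C1)** Almost surely (a.s.), $(\widehat\beta,\widehat\sigma_v^2,\widehat c,\widehat p)\to(\beta,\sigma_v^2,c,p)$, where $\sigma_v^2,c,p\in(0,\infty)$.

**(C2)** The errors $\varepsilon_j=Y_j-X_j\beta$ are i.i.d., and the regressors $X_j$ are either i.i.d. or uniformly bounded.

The condition on $(\widehat\sigma_v^2,\widehat c,\widehat p)$ is that of Papadimitriou et al. (2022). The rest spells out the sampling scheme, which they leave implicit; the Remark in A.1 shows that nothing is lost thereby. Under an alternative, all parameters, including those in $\varepsilon_j$ and $F_0$, stand for the limits in (C1). The main result is the following.

*If* (C1) *and* (C2) *hold and the law of $\varepsilon$ is not normal/gamma, then*
$$\liminf_{n\to\infty}\frac{T_{n,w}}n>0\quad\text{a.s.},\qquad\text{and hence}\qquad T_{n,w}\to\infty\quad\text{a.s.} \tag{5}$$

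The power therefore tends to one for any critical values that are bounded in probability, or merely $o_P(n)$. The proof is in A.1.

As an illustration, take the Student-$t$/gamma alternatives, with 5 and 6 degrees of freedom, that Papadimitriou et al. (2022) simulate in the location model. Their consistency argument excludes these laws, since the MGF is infinite. Their corrected least squares estimators equate the sample cumulants of orders $2,3,4$ with $\sigma_v^2+pc^2$, $-2pc^3$ and $6pc^4$. If the true gamma parameters are $(p_0,c_0)$, the limits satisfy
$$\sigma_v^2+pc^2>p_0c_0^2,\qquad pc^3=p_0c_0^3,\qquad pc^4>p_0c_0^4 .$$
Hence $c>c_0$, $p>0$ and $\sigma_v^2>0$. So (C1) holds and (5) applies.

### 2.2 The part played by the weight function

Only the positivity of $w$ is used for (5). The original condition that $\int_0^\infty t^4e^{tx}w(t)\,\mathrm dt<\infty$ for all $x$ is not needed.

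The weight does affect the size of the lower limit. The original argument passes through an explicit bound for it, and this bound can be recovered too. Let $M(t)=\mathbb E(e^{t\varepsilon/c})$. If $M$ is finite on $(0,\infty)$, define $D$ by (3) with $(M,\lambda,p)$ in place of $(M_n,\widehat\lambda,\widehat p)$, and put $\Delta_w=\int_0^\infty D^2(t)w(t)\,\mathrm dt$. Otherwise put $\Delta_w=\infty$. We show in A.2 that, under the hypotheses of (5),
$$\liminf_{n\to\infty}\frac{T_{n,w}}n\ge\Delta_w>0\quad\text{a.s.} \tag{6}$$
In particular, the statistic grows faster than $n$ whenever $M(t)=\infty$ for some $t>0$.

## 3 The test for the stable/gamma SFM

In the stable/gamma model, $v$ has characteristic function (CF) $e^{-\kappa^\alpha|t|^\alpha}$, with $\kappa>0$ and $1<\alpha\le2$. With $\lambda=(\kappa/c)^\alpha$, the null CF of $\varepsilon/c$ is
$$\psi(t)=e^{-\lambda|t|^\alpha}(1+\mathrm it)^{-p}.$$
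Write $\psi_n$ for this function with estimated parameters, and $\varphi_n$ for the CF of $F_n$. The second statistic of Papadimitriou et al. (2022) can be written as
$$\mathcal T_{n,w}=n\int_{-\infty}^{\infty}|Q_n(t)|^2w(t)\,\mathrm dt,\qquad Q_n(t)=(1+\mathrm it)\Big[\varphi_n'(t)-\frac{\psi_n'(t)}{\psi_n(t)}\varphi_n(t)\Big].$$
They assert its consistency by analogy with the normal/gamma case. A precise version, proved in A.3, is as follows.

*Assume* (C1) *and* (C2), *with $(\widehat\kappa,\widehat\alpha)\to(\kappa,\alpha)\in(0,\infty)\times(1,2]$ in place of $\widehat\sigma_v^2\to\sigma_v^2$. Let $w>0$. Suppose either that $1/w$ is locally integrable, or that the errors and regressors have finite means. If the law of $\varepsilon$ is not stable/gamma, then*
$$\liminf_{n\to\infty}\frac{\mathcal T_{n,w}}n>0\quad\text{a.s.} \tag{7}$$

For the weight $e^{-\gamma t^2}$ used in practice, no moment is thus required.

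## 4 Conclusions

Consistency of the normal/gamma test follows from weak convergence of the residuals and convexity of $\log M_n$. Whether $M_n$ converges under the alternative is irrelevant. Omitting that question removes the technical part of the earlier argument, together with its tail assumptions. As in the original result, the estimators must converge to a point of the parameter space, and the behaviour of bootstrap critical values is a separate matter that is not studied here.

# Appendices

## A.1 Consistency of the MGF-based test

We use the continuity theorem in its usual form (Curtiss, 1942): *if probability laws $\mu_n$ and $\mu$ have finite MGFs on $(-1,1)$, and the MGFs of $\mu_n$ converge there pointwise to that of $\mu$, then $\mu_n\Rightarrow\mu$.* Here $\Rightarrow$ denotes weak convergence.

Let $F$ be the law of $\varepsilon/c$. With the data held fixed and $J$ uniform on $\{1,\dots,n\}$, $F_n$ is the law of $[\varepsilon_J-X_J(\widehat\beta-\beta)]/\widehat c$. By (C2) and the Glivenko–Cantelli theorem, for almost all data sequences $\varepsilon_J\Rightarrow\varepsilon$ and $X_J$ is bounded in probability. Slutsky's lemma then gives
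$$F_n\Rightarrow F\quad\text{a.s.} \tag{8}$$

Fix an outcome at which (C1) and (8) hold, and suppose that $T_{n,w}/n\to0$ along a subsequence. We show that $F=F_0$, which proves (5).

Since $w>0$, we may pass to a further subsequence along which $D_n(t)\to0$ for almost every $t>0$. Also $M_n(t)\ge\int\min(1,e^{tx})\,\mathrm dF_n$, which has a positive limit by (8). Dividing (3) by $(1+t)M_n(t)$ and using (2), we get, for almost every $t>0$,
$$\frac{M_n'(t)}{M_n(t)}=\widehat\lambda t-\frac{\widehat p}{1+t}+\frac{D_n(t)}{(1+t)M_n(t)}\longrightarrow\frac{M_0'(t)}{M_0(t)} .$$
The left side is nondecreasing in $t$, because $(M_n')^2\le M_nM_n''$ by the Cauchy–Schwarz inequality. It is therefore uniformly bounded between any two points of convergence. Integrating from $1$ to $1+s$ by bounded convergence, and exponentiating, gives
$$\frac{M_n(1+s)}{M_n(1)}\longrightarrow\frac{M_0(1+s)}{M_0(1)},\qquad |s|<1 .$$

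These ratios are the MGFs of the probability laws $e^xF_n(\mathrm dx)/M_n(1)$ and $e^xF_0(\mathrm dx)/M_0(1)$, so the former converge weakly to the latter. Integrating $e^{-x}f(x)$, where $f$ is continuous with compact support, we obtain
$$\frac{M_0(1)}{M_n(1)}\int f\,\mathrm dF_n\longrightarrow\int f\,\mathrm dF_0 .$$
By (8), $\int f\,\mathrm dF_n\to\int f\,\mathrm dF$. Taking one $f$ with $\int f\,\mathrm dF>0$ shows that $M_0(1)/M_n(1)$ has a finite limit $a$. Taking all $f$ then gives $aF=F_0$. Both laws have mass one, so $F=F_0$. ∎

**Remark.** Condition (C2) and the convergence of $\widehat\beta$ enter only through (8), so (5) holds under any sampling scheme that gives (8). This includes every scheme in which the original argument applies. That argument starts from $M_n\to M$ on $(0,\infty)$, and convergence of MGFs to an MGF on any open interval implies weak convergence (Mukherjea et al., 2006).

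The converse fails. Take bounded errors, i.i.d. standard Cauchy regressors, and $\widehat\beta=\beta-n^{-1/2}$. Then (8) holds. However, by the Borel–Cantelli lemma, a.s. $\max_{j\le n}X_j\ge n^{3/4}$ for all large $n$, so $M_n(t)\to\infty$ for every $t>0$.

## A.2 The explicit lower bound

Put $y=t(r_j-\widehat\lambda t)$ in the inequality $e^y\le1+ye^y$, multiply by $e^{\widehat\lambda t^2}$, and average over $j$. For $t>0$ and $\widehat p\ge0$ this gives
$$M_n(t)\le e^{\widehat\lambda t^2}+\frac t{1+t}\big[D_n(t)-\widehat pM_n(t)\big]\le e^{\widehat\lambda t^2}+|D_n(t)|. \tag{9}$$

Fix an outcome as in A.1. We may assume that $\ell=\liminf T_{n,w}/n$ is finite, and we work along a subsequence on which $T_{n,w}/n\to\ell$. For $s>0$ and $t\in[s,s+1]$, (9) yields
$$M_n(s)\le1+M_n(t)\le C_s+|D_n(t)|,$$
with $C_s$ independent of $n$ and $t$. Hence
$$\big(M_n(s)-C_s\big)_+^2\int_s^{s+1}w(t)\,\mathrm dt\le \frac{T_{n,w}}n,$$
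so $M_n(s)$ is bounded in $n$ for each $s>0$.

For fixed $t>0$, the function $(1+x^2)e^{2tx}$ is at most a constant times $1+e^{3tx}$. Thus $e^{tx}$ and $xe^{tx}$ have bounded second moments under the laws $F_n$, and so are uniformly integrable. By (8), $M$ is finite on $(0,\infty)$, and $M_n\to M$ and $M_n'\to M'$ there. Therefore $D_n\to D$, and Fatou's lemma gives $\ell\ge\Delta_w$, as in Papadimitriou et al. (2022).

Finally, if $\Delta_w=0$, the argument of A.1 applied to the constant sequence $(F,\lambda,p)$ gives $F=F_0$, which is excluded. This proves (6). ∎

## A.3 Consistency of the CF-based test

Let $\varphi$ be the CF of $F$. Since the law of $\varepsilon$ is not stable/gamma, and a CF is determined by its values on $(0,\infty)$, there is $\tau>0$ with $\varphi(\tau)\ne\psi(\tau)$. From $Q_n=(1+\mathrm it)\,\psi_n\cdot(\varphi_n/\psi_n)'$ we have
$$\frac{\varphi_n(\tau)}{\psi_n(\tau)}-1=\int_0^\tau\frac{Q_n(t)}{(1+\mathrm it)\psi_n(t)}\,\mathrm dt .$$
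Relation (8) holds as before, so the left side has a nonzero limit a.s. The denominator on the right is bounded away from zero in modulus, uniformly in $t\in[0,\tau]$ and large $n$. Hence
$$\liminf_{n\to\infty}\int_0^\tau|Q_n(t)|\,\mathrm dt>0\quad\text{a.s.} \tag{10}$$

If $1/w$ is locally integrable, (7) follows from (10) and the Cauchy–Schwarz inequality
$$\Big(\int_0^\tau|Q_n(t)|\,\mathrm dt\Big)^2\le\frac{\mathcal T_{n,w}}n\int_0^\tau\frac{\mathrm dt}{w(t)} .$$

If instead the means are finite, then $|\varphi_n'|\le n^{-1}\sum_j|r_j|$ is a.s. bounded in $n$, so the $Q_n$ are uniformly bounded on $[0,\tau]$. If $\mathcal T_{n,w}/n\to0$ along a subsequence, then $Q_n\to0$ almost everywhere along a further subsequence. Bounded convergence then contradicts (10). ∎
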